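\documentclass[letterpaper, 10pt, conference]{ieeeconf}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\left\lVert{#1}\right\rVert}

\newtheorem{thm}{Theorem}
\newtheorem{defn}[thm]{Definition}
\newtheorem{prop}[thm]{Proposition}

\title{\LARGE \bf A Short Proof of the Exact Lyapunov Characterization\\ of Rational Rate Performance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\pagestyle{plain}

\begin{abstract}
Rational stability bounds the solutions of an ordinary differential equation (ODE) in terms of a power, a rate, and a gain. For ODEs with a continuous solution map on a forward invariant set, Jagt and Peet showed that such a bound is certified by a continuous Lyapunov function on the same set, with the same power and gain, at every strictly smaller rate. This paper gives a shorter, self-contained proof of their theorem under the same hypotheses. Taking reciprocals turns rational decay into linear growth. A single linear inequality then bounds the Lyapunov function and expresses it, away from the origin, as a maximum over an explicit finite time interval. Neither the comparison-function calculus nor the approximation argument of the original proof is needed. A planar polynomial example on a compact set shows that the reduction in rate cannot in general be removed.
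\end{abstract}

\section{Introduction}

Solutions of a nonlinear ordinary differential equation (ODE) may converge to an equilibrium more slowly than any exponential, as they do for $\dot x=-x^3$. Such convergence can often be quantified by the \emph{rational stability} bound
\begin{equation}\label{eq:intro_bound}
	\norm{x(t)}_2^p\leq M\frac{\norm{x(0)}_2^p}{1+kt\norm{x(0)}_2^p},
\end{equation}
with power $p$, rate $k$, and gain $M$. Since solutions are rarely available in closed form, one would like to verify this bound with a Lyapunov function, and to know that little is lost in the constants by doing so.

Lyapunov characterizations of rational stability are given in~\cite{bacciotti2005,jammazi2013} and, for time-varying systems, in~\cite{narter2026}. These results are not designed to preserve prescribed constants. Converse theorems that do preserve them were obtained by Gr\"une~\cite{grune2002}, for bounds generated by a scalar ODE, and were developed into a general theory of rate performance by Jagt and Peet~\cite{jagt2026general}. For rational stability, Jagt and Peet proved in~\cite[Thms.~5 and~8]{jagt2026rational} that the conditions
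\begin{equation}\label{eq:LF}
	M^{-1}\norm{x}_2^p\leq V(x)\leq\norm{x}_2^p,\quad
	\dot V(x)\leq-cV(x)^2
\end{equation}
are exact in the following sense. On a forward invariant set with a continuous solution map, a continuous $V$ satisfying~\eqref{eq:LF} with $c=k$ implies~\eqref{eq:intro_bound}. Conversely,~\eqref{eq:intro_bound} implies that such a $V$ exists for each $c\in[0,k)$.

Their proof is built on the comparison function $\beta_c(y,t)=y/(1+cyt)$. This function is run backward in time, where it has a pole, and composed with the solution to define $V$ as a supremum over all $t\geq0$. Decay of $V$ is derived from the monotonicity and composition law of $\beta_c$, and continuity from uniform approximation by truncated suprema. Two questions arise. First, how much of this argument is needed? Second, is the restriction $c<k$ only an artifact of the proof?

To answer the first question, we measure the state by $w(x):=\norm{x}_2^{-p}$, so that~\eqref{eq:intro_bound} becomes
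\begin{equation*}
	Mw(x(t))\geq w(x(0))+kt.
\end{equation*}
We then take $1/V$ to be the least value of $Mw(x(t))-ct$ over $t\geq0$. Decay of $V$ amounts to a shift of the time variable. Moreover, for $c<k$ and $x(0)\neq0$, the displayed inequality confines the minimization to an explicit bounded interval, so continuity requires no approximation. To answer the second question, we give a polynomial system and a compact forward invariant set on which~\eqref{eq:intro_bound} holds, but on which no continuous $V$ satisfies~\eqref{eq:LF} with $c=k$.

The Lyapunov function obtained here equals that of~\cite{jagt2026rational}, which descends from the constructions of Yoshizawa~\cite{yoshizawa1966} and Gr\"une~\cite{grune2002}. The contribution is the shorter derivation, the finite-horizon formula, and the example. The individual devices are classical. Taking reciprocals is the usual way to solve $\dot y=-cy^2$, and is used in~\cite[Lem.~7]{jagt2026general} to check the composition law of the comparison function. The time-shift argument is the one behind the available storage of Willems~\cite{willems1972}. Restricting a supremum to a bounded time interval is a standard route to regularity in converse theorems; see, e.g.,~\cite{teel2000}.

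\section{Problem Formulation and Methodology}

\subsection{Notation}

We write $\R_+:=[0,\infty)$. For $\Omega\subseteq\R^n$ and $f:\Omega\to\R^n$, the solution of $\dot x=f(x)$ starting from $x$ is denoted by $\phi_f(x,t)$. A set $G\subseteq\Omega$ is forward invariant if solutions starting in $G$ remain there. As in~\cite{jagt2026rational}, solutions starting in $G$ are assumed to be unique, defined for all $t\geq0$, and continuously dependent on the initial state. That is, $\phi_f$ is continuous on $G\times\R_+$ and
\begin{equation}\label{eq:semigroup}
	\phi_f(\phi_f(x,s),t)=\phi_f(x,s+t),\qquad s,t\geq0.
\end{equation}
The set $G$ need not be open, closed, or bounded. The upper right Dini derivative is
\begin{equation*}
	D^+u(t):=\limsup_{h\to0^+}\frac{u(t+h)-u(t)}{h},
\end{equation*}
and $\dot V(x)$ denotes this derivative of $t\mapsto V(\phi_f(x,t))$ at $t=0$. We set $1/0=\infty$ and $1/\infty=0$, so that $y\mapsto1/y$ is continuous and order-reversing on $[0,\infty]$.

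We use two facts from calculus.
\begin{enumerate}
	\item[(A)] \emph{If $u:[a,b]\to\R$ is continuous and $D^+u\leq0$ on $[a,b)$, then $u(b)\leq u(a)$.} Otherwise, for small $\epsilon>0$, the function $u(t)-\epsilon t$ attains its minimum at some $t_0<b$, and there $D^+u(t_0)\geq\epsilon$.

	\item[(B)] \emph{If $X\subseteq\R^n$ and $F:X\times[0,1]\to\R$ is continuous, then so is $x\mapsto\max_{\theta\in[0,1]}F(x,\theta)$.} Indeed, if $x_j\to x$ in $X$, then $F$ is uniformly continuous on the compact set $\{x,x_1,x_2,\ldots\}\times[0,1]$, so $F(x_j,\cdot)\to F(x,\cdot)$ uniformly.
\end{enumerate}

\subsection{Problem Formulation: Rational Decay as Linear Growth}

We adopt the notions of stability and performance from~\cite{jagt2026rational}.

\begin{defn}\label{defn:stability}
	Let $p,k>0$ and $M\geq1$. The vector field $f$ is \textbf{rationally stable} on $G$ with power $p$, rate $k$, and gain $M$ if every solution with $x(0)\in G$ satisfies~\eqref{eq:intro_bound} for all $t\geq0$. For fixed $G$, $p$, and $M$, the supremum of such rates is the \textbf{rate performance} of $f$.
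\end{defn}

Define $w(x):=\norm{x}_2^{-p}\in(0,\infty]$. Taking reciprocals, Defn.~\ref{defn:stability} is equivalent to
\begin{equation}\label{eq:linear}
	Mw(\phi_f(x,t))\geq w(x)+kt,\quad\forall x\in G,~t\geq0.
\end{equation}
This includes the case $x=0$, in which both forms say that $\phi_f(0,t)=0$. Likewise, for $W:=1/V$, the upper and lower bounds in~\eqref{eq:LF} are equivalent to
\begin{equation}\label{eq:sandwich}
	w(x)\leq W(x)\leq Mw(x),\quad\forall x\in G.
\end{equation}
Section~\ref{sec:characterization} proves both directions of the characterization in these variables. Section~\ref{sec:example} then examines the case $c=k$.

\section{A Direct Proof of the Lyapunov Characterization}\label{sec:characterization}

With rational stability written as linear growth of $w$, we now relate the derivative condition in~\eqref{eq:LF} to linear growth of $W$. We treat sufficiency first and then the converse, which is the main result.

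\subsection{Sufficiency of the Lyapunov Conditions}

The following is~\cite[Thm.~5]{jagt2026rational}.

\begin{thm}\label{thm:sufficient}
	Let $G$ be forward invariant, $p,k>0$, and $M\geq1$. Suppose that a continuous $V:G\to\R_+$ satisfies~\eqref{eq:LF} on $G$ with $c=k$. Then $W:=1/V$ satisfies
	\begin{equation}\label{eq:growth}
		W(\phi_f(x,t))\geq W(x)+kt,\quad\forall x\in G,~t\geq0,
	\end{equation}
	and $f$ is rationally stable on $G$ with power $p$, rate $k$, and gain $M$.
\end{thm}

\begin{proof}
	Fix $x$ and $t$, and let $v(s):=V(\phi_f(x,s))$. By~\eqref{eq:semigroup}, $D^+v\leq-kv^2\leq0$. If $v(t)=0$, then~\eqref{eq:growth} is trivial. Otherwise, (A) gives $v\geq v(t)>0$ on $[0,t]$. On this interval, $u(s):=ks-1/v(s)$ is continuous and
	\begin{equation*}
		D^+u(s)=k+\frac{D^+v(s)}{v(s)^2}\leq0.
	\end{equation*}
	Hence $u(t)\leq u(0)$ by (A), which is~\eqref{eq:growth}. Combining~\eqref{eq:growth} with~\eqref{eq:sandwich} gives~\eqref{eq:linear}.
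\end{proof}

\subsection{Necessity of the Lyapunov Conditions}

Any $W$ that satisfies~\eqref{eq:sandwich} and grows along solutions at rate at least $\bar k$ must obey $W(x)\leq Mw(\phi_f(x,t))-\bar kt$ for every $t\geq0$. Choosing the largest value these constraints allow proves the converse theorem~\cite[Thm.~8]{jagt2026rational}.

\begin{thm}\label{thm:necessary}
	Let $f$ be rationally stable with power $p$, rate $k$, and gain $M$ on a forward invariant set $G$, and let $0\leq\bar k<k$. Then some continuous $V:G\to\R_+$ satisfies
	\begin{equation*}
		M^{-1}\norm{x}_2^p\leq V(x)\leq\norm{x}_2^p,\quad
		\dot V(x)\leq-\bar kV(x)^2
	\end{equation*}
	for all $x\in G$.
\end{thm}

\begin{proof}
	For $x\in G$ and $t\geq0$, define
	\begin{equation*}
		g(x,t):=Mw(\phi_f(x,t))-\bar kt,\quad
		W(x):=\inf_{t\geq0}g(x,t),
	\end{equation*}
	and let $V:=1/W$.

	\emph{Bounds.} By~\eqref{eq:linear},
	\begin{equation}\label{eq:key}
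		g(x,t)\geq w(x)+(k-\bar k)t.\tag{$\star$}
	\end{equation}
	Since $g(x,0)=Mw(x)$, we obtain~\eqref{eq:sandwich}, and thus both bounds on $V$.

	\emph{Decay.} By~\eqref{eq:semigroup}, $g(\phi_f(x,s),t)=g(x,s+t)+\bar ks$. Taking the infimum over $t$ gives $W(\phi_f(x,s))\geq W(x)+\bar ks$, that is,
	\begin{equation*}
		V(\phi_f(x,s))\leq\frac{V(x)}{1+\bar ksV(x)},\qquad s\geq0.
	\end{equation*}
	The two sides agree at $s=0$, where the right side has derivative $-\bar kV(x)^2$. Hence $\dot V(x)\leq-\bar kV(x)^2$.

	\emph{Continuity.} For $x\neq0$, let $T(x):=\frac{M-1}{k-\bar k}\,w(x)$. By~\eqref{eq:key}, $g(x,t)\geq g(x,0)$ whenever $t\geq T(x)$, so
	\begin{equation}\label{eq:finite}
		V(x)=\max_{\theta\in[0,1]}\frac{1}{g(x,\theta T(x))}.
	\end{equation}
	As $g$ is continuous with values in $(0,\infty]$, the function $1/g$ is continuous and real-valued. Thus $V$ is continuous on $G\setminus\{0\}$ by (B). If $0\in G$, continuity there follows from $0\leq V(x)\leq\norm{x}_2^p$.
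\end{proof}

By Thms.~\ref{thm:sufficient} and~\ref{thm:necessary}, whenever $f$ is rationally stable on a forward invariant set $G$ with power $p$ and gain $M$, its rate performance equals the supremum of those $c$ for which~\eqref{eq:LF} has a continuous solution on $G$. This completes the proof of the characterization.

\subsection{Comparison with the Original Argument}

Since $1/g(x,t)=\beta_{\bar k}(M^{-1}\norm{\phi_f(x,t)}_2^p,-t)$, the two proofs produce the same $V$. Three parts of the argument in~\cite{jagt2026rational} are no longer required.

The first is the calculus of $\beta_{\bar k}$ in negative time. The original proof checks that its arguments avoid the pole, and then passes estimates through nested copies of $\beta_{\bar k}$ using monotonicity and the composition law. Here, the corresponding operation is subtraction of $\bar kt$, which is always defined. The only estimate,~\eqref{eq:key}, is the hypothesis with $\bar kt$ subtracted from each side.

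The second is the approximation argument. The original proof shows that the tail of the supremum is uniformly small, applies (B) to a family of truncations, and passes to a uniform limit. Comparing the tail with the value at $t=0$ shows instead that it does not contribute at all, so (B) applies to $V$ itself through~\eqref{eq:finite}.

The third is the chain of intermediate results~\cite[Lems.~3, 4, 6, and~7]{jagt2026rational}, which includes the comparison principle~\cite[Lem.~3.4]{khalil2002} and a converse to it. Only (A) and one derivative at $s=0$ are used in their place. The content of~\cite[Lem.~6]{jagt2026rational} is nevertheless retained: the first two steps of the proof of Thm.~\ref{thm:necessary} remain valid for $\bar k=k$, and give a possibly discontinuous $V$ at the exact rate.

\section{An Example Requiring the Rate Relaxation}\label{sec:example}

The proof of Thm.~\ref{thm:necessary} uses the strict inequality $\bar k<k$ only to make $T(x)$ finite. We now show that no other construction can dispense with it in general. This section is not needed for the proofs above. Consider the polynomial ODE
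\begin{equation}\label{eq:example}
	\dot x=f(x):=-\tfrac12\left((1-x_2)\norm{x}_2^2+x_2^2\right)x
\end{equation}
on the union of a half-disk and a segment,
\begin{equation*}
	G:=\{x\in\R^2\mid\norm{x}_2\leq\tfrac12,~x_2\geq0\}\cup\big([0,1]\times\{0\}\big).
\end{equation*}

\begin{prop}\label{prop:sharp}
	The compact set $G$ is forward invariant for~\eqref{eq:example}, and $f$ is rationally stable on $G$ with $p=k=M=2$. However, no continuous $V:G\to\R_+$ satisfies~\eqref{eq:LF} on $G$ with $p=c=M=2$.
\end{prop}

\begin{proof}
	The origin is an equilibrium, and all other solutions move along rays. For a solution starting in $G\setminus\{0\}$, write $r(t):=\norm{x(t)}_2$ and $w(t):=r(t)^{-2}$. Then $\sigma:=x_2/r\in[0,1]$ is constant, and
	\begin{equation}\label{eq:w_dot}
		\dot w=1-\delta,\qquad\delta:=\sigma(r-\sigma).
	\end{equation}
	For $r\leq1$ we have $-1\leq\delta\leq\frac14$. Hence $r$ remains positive and decreases to $0$ as $t\to\infty$, and $G$ is forward invariant.

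	Write $a_+:=\max\{a,0\}$ and let $E:=(1-\sigma\sqrt w)_+^2\in[0,1]$. Then $\dot E=-\delta_+(1-\delta)$, so $\frac12\delta_+\leq-\dot E\leq\delta_+$. Integrating,
	\begin{equation}\label{eq:lag}
		E(0)-E(t)\leq\int_0^t\delta_+(s)\,ds\leq2.
	\end{equation}
	On the half-disk, $w(0)\geq4$, so~\eqref{eq:w_dot} and~\eqref{eq:lag} give
	\begin{equation*}
		2w(t)\geq2w(0)+2t-4\geq w(0)+2t.
	\end{equation*}
	On the segment, $\sigma=0$ and $w(t)=w(0)+t$. In both cases~\eqref{eq:linear} holds with $k=M=2$, proving rational stability.

	Now suppose that a continuous $V$ satisfies~\eqref{eq:LF} with $p=c=M=2$. By Thm.~\ref{thm:sufficient}, $W:=1/V$ satisfies~\eqref{eq:sandwich} and~\eqref{eq:growth} with $k=2$. The solution from $(1,0)$ reaches $z_0:=(\frac12,0)$ at time $3$, so
	\begin{equation*}
		W(z_0)\geq W((1,0))+6\geq7.
	\end{equation*}
	For $0<\sigma<\frac12$, consider the solution from $z_\sigma:=\frac12(\sqrt{1-\sigma^2},\sigma)$, and let $\tau$ be the time at which $r=\sigma$. Then $\delta\geq0$ on $[0,\tau]$, while $E(0)=(1-2\sigma)^2$ and $E(\tau)=0$. By~\eqref{eq:sandwich},~\eqref{eq:growth},~\eqref{eq:w_dot}, and~\eqref{eq:lag},
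	\begin{align*}
		W(z_\sigma)\leq2w(\tau)-2\tau
		&=8-2\int_0^\tau\delta(s)\,ds\\
		&\leq8-2(1-2\sigma)^2.
	\end{align*}
	Letting $\sigma\to0^+$, continuity of $W$ at $z_0$ gives $W(z_0)\leq6$, a contradiction.
\end{proof}

\section{Conclusion}

The Lyapunov characterization of rational rate performance due to Jagt and Peet was reproved under its original hypotheses, namely a forward invariant set and a continuous solution map. In reciprocal variables, the stability bound becomes a linear inequality. This inequality yields the bounds on the converse Lyapunov function and, for every strictly smaller rate, a finite-horizon formula away from the origin from which continuity follows. The decay condition follows from a shift in time. Finally, a polynomial example showed that, with the set, power, and gain fixed, a continuous Lyapunov function need not exist at the exact rate.

\end{document}
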